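# IHT takes sides: When momentum accelerates Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether Nesterov momentum improves the dependence of iterative hard thresholding (IHT) on the restricted condition number $\kappa$, a question left open by Khanna and Kyrillidis. The answer depends on signs. On one-sided models, such as nonnegative sparse vectors, the plain momentum recursion converges for every constant momentum in $[0,1)$. With the order of sparsity relaxation that IHT already needs, it reaches accuracy $\zeta$ in $O(\sqrt\kappa\log(1/\zeta))$ iterations from any start. For ordinary signed thresholding, every deterministic rule that selects the momentum in $[0,1]$ from the history of the run, adaptive restart included, needs $\Omega\big(\frac{\kappa}{\log\kappa}\log(1/\zeta)\big)$ iterations in the worst case. A lift with one extra variable per block restores acceleration for signed and block-sparse problems.

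## 1. Introduction

In convex optimization, momentum reduces the cost of gradient descent from $\kappa\log(1/\zeta)$ to $\sqrt\kappa\log(1/\zeta)$ iterations [1]. We ask whether the same holds for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad x\in\mathcal C, \tag{1}$$

where $\mathcal C$ is a non-convex set of sparse vectors.

The standard method for (1) is IHT [2], and adding momentum to it is known to help in practice [3, 4]. Khanna and Kyrillidis [4] study the linear convergence of momentum IHT on well-conditioned least squares. Their rate is no better than that of plain IHT, and they ask under what conditions momentum truly accelerates it. They also observe a linear and a "rippling" regime, and conjecture that the adaptive restarts of [5] can be used to speed up the latter.

We show that the outcome depends on whether a coordinate can come back with the opposite sign right after it is discarded.

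- **One-sided thresholding accelerates.** On nonnegative sparse vectors, momentum IHT has a global $O(\sqrt\kappa\log(1/\zeta))$ rate for every restricted strongly convex and smooth $f$ (Theorem 1). It needs no restart, line search or support test. We give the rate for every constant momentum, and both regimes of [4] appear in it. Without any sparsity relaxation, the method still converges to a fixed point of IHT, asymptotically at the same rate (Theorem 2).
- **Two-sided thresholding does not, even with adaptive momentum.** No deterministic momentum rule with values in $[0,1]$ gains more than a factor $O(\log\kappa)$ over plain IHT in the worst case, however large the sparsity budget (Theorem 3). As a worst-case statement about the dependence on $\kappa$, the restart conjecture is therefore false.
- **Two-sided problems can be made one-sided.** The same recursion, run on a lifted problem, is accelerated for signed and block sparsity (Corollary 1).

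## 2. Problem statement

### 2.1. Low-dimensional structures

The coordinates of $\mathbb R^n$ are split into $M$ blocks, which may be single coordinates. We write $\operatorname{supp}(x)$ for the set of nonzero blocks, and $x_S$ for $x$ with the blocks outside $S$ set to zero. All norms are Euclidean. The set of points of $\mathcal C$ nearest to $w$ is $\Pi_{\mathcal C}(w)$.

*Two-sided sparsity:* $\mathcal C=\{x:|\operatorname{supp}(x)|\le k\}$. The projection keeps the $k$ blocks of largest norm.

*One-sided models:* Let $K=K_1\times\dots\times K_M$, where each $K_j$ is a closed convex cone that is *acute*: $\langle y,y'\rangle\ge0$ for all $y,y'\in K_j$. Let $\mathcal M$ be a nonempty family of subsets of $[M]$, closed under taking subsets. A one-sided model is

$$\mathcal C=\{x\in K:\operatorname{supp}(x)\in\mathcal M\}.$$

We write $\mathcal C_k$ when $\mathcal M$ consists of all sets of size at most $k$. The main example is $K_j=[0,\infty)$. Then $\mathcal C_k$ is the set of nonnegative $k$-sparse vectors, and the projection keeps the $k$ largest positive entries.

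In general, let $p$ be the projection of $w$ onto $K$. In each block, $w_j-p_j$ is orthogonal to $p_j$ and has nonpositive inner product with every element of $K_j$. The nearest point of $K$ supported in $S$ is $p_S$, at squared distance $\|w\|^2-\|p_S\|^2$. So every $x\in\Pi_{\mathcal C}(w)$, with $S=\operatorname{supp}(x)$, satisfies

$$x=p_S,\qquad \|p_S\|\ge\|p_{S'}\|\quad\forall S'\in\mathcal M,\qquad \langle w-x,y-x\rangle\le\langle p_{S^c},y\rangle\quad\forall y\in K. \tag{2}$$

### 2.2. Loss function $f$

Let $f$ be continuously differentiable, and put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

**Definition 1.** $f$ is $\alpha$-restricted strongly convex and $\beta$-restricted smooth if

$$\tfrac\alpha2\|y-x\|^2\le D_f(y,x)\le\tfrac\beta2\|y-x\|^2$$

whenever $\operatorname{supp}(x)\cup\operatorname{supp}(y)$ lies in a union of three admissible supports.

We assume this throughout, with $\alpha>0$, and set $\kappa=\beta/\alpha$. For least squares and $k$-sparsity, it is the generalized restricted isometry property of order $3k$ used in [4]. We place no bound on $\kappa$.

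### 2.3. Optimization criterion

Problem (1) is intractable in general. As in [6, 7], the algorithm may use $k$ blocks and is compared with an arbitrary $x^\star$ that uses $s\le k$ blocks. The goal is $f(x_T)\le f(x^\star)+\zeta$. Plain IHT achieves this in $O(\kappa\log(1/\zeta))$ iterations when $k$ is of order $\kappa^2s$, and it needs a budget of that order [7].

## 3. Accelerated IHT variant

We study the recursion of [3, 4].

> **Algorithm 1** (Accelerated IHT). Take a step size $\mu$ and $x_{-1}=x_0\in\mathcal C$. For $i=0,1,\dots$, with momentum $\tau_i\in[0,1]$:
>
> 1. $u_i=x_i+\tau_i(x_i-x_{i-1})$
> 2. $w_i=u_i-\mu\nabla f(u_i)$
> 3. $x_{i+1}\in\Pi_{\mathcal C}(w_i)$

An iteration costs one gradient and one projection. In [4], the gradient is first restricted to the support of $u_i$ and its $k$ largest remaining entries. For two-sided sparsity this does not change $x_{i+1}$, up to ties.

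The following notation records how the support changes. Let $S_i=\operatorname{supp}(x_i)$, and define

$$v_i=x_i-x_{i-1},\qquad G_i=u_i-x_{i+1},\qquad a_i=\|(x_i)_{S_i\setminus S_{i-1}}\|,\qquad b_i=\|(x_{i-1})_{S_{i-1}\setminus S_i}\|,$$

with $G_{-1}=0$. Thus $a_i$ measures what has just entered and $b_i$ what has just left. Note that $a_i^2+b_i^2\le\|v_i\|^2$.

## 4. Theoretical study

We first describe what one iteration does and then derive the rates. The longer proofs are in the Appendix.

### 4.1. One-sided models

In this subsection $\mathcal C$ is one-sided, $0<\mu\le\frac1{12\beta}$, and $q:=\mu\alpha$.

**Lemma 1 (Iteration invariant).** *For every sequence $\tau_i\in[0,1]$, the energy*

$$H_i=\mu f(x_i)+\tfrac12\|v_i\|^2-\tfrac13(a_i^2+b_i^2)+\tfrac1{24}\|G_{i-1}\|^2$$

*satisfies*

$$H_i\ge\mu f(x_i)+\tfrac16\|v_i\|^2,\qquad H_{i+1}\le H_i-\tfrac{1-\tau_i^2}{6}\|v_i\|^2.$$

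*Proof ideas.* Compared with a convex projection, a change of support can create up to $a_ib_i$ of energy. On a one-sided model, this energy is lost again by the next step. Momentum carries a discarded block out of its cone, where the projection stops it. An entering block must have been pushed in by a large gradient, and that gradient is still present one step later. The term $-\frac13(a_i^2+b_i^2)$ counts these losses in advance. See Appendix A.

To obtain a rate, fix $\tau_i\equiv1-\delta$ with $\delta\in(0,1]$, and set

$$\rho=\frac1{15}\min\Big\{\delta,\ \frac{4q}{\delta}\Big\}. \tag{3}$$

**Lemma 2 (Contraction).** *For $y\in\mathcal C$, define $R_i=\frac12\|x_i-y\|^2$, $E_i=H_i-\mu f(y)$, and*

$$\mathcal L_i=E_i+\tfrac\delta{15}\big(R_i-(1-\delta)R_{i-1}-\tfrac32\|v_i\|^2\big).$$

*Then $\mathcal L_i\ge\mu(f(x_i)-f(y))$ for all $i$. If $E_{i+1}\ge0$ and*

$$\langle w_i-x_{i+1},\,y-x_{i+1}\rangle\le\tfrac q4\|y-x_{i+1}\|^2, \tag{4}$$

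*then*

$$\mathcal L_i-\mathcal L_{i+1}\ge\max\Big\{\rho\,\mathcal L_{i+1},\ \tfrac{2q\delta}{75}R_{i+1}\Big\}.$$

Condition (4) follows from the relative concavity bound of Liu and Barber [7], which carries over to cones.

**Lemma 3.** *If $s\le k$, $x^\star\in\mathcal C_s$ and $x\in\Pi_{\mathcal C_k}(w)$, then $\langle w-x,x^\star-x\rangle\le\frac12\sqrt{s/k}\,\|x^\star-x\|^2$.*

Both lemmas are proved in Appendix B. They give our first main result.

**Theorem 1 (Global acceleration).** *Let $\mathcal C=\mathcal C_k$ with $k\ge4s/q^2$. For every constant momentum $\tau=1-\delta\in[0,1)$, every $x_0\in\mathcal C_k$ and every $x^\star\in\mathcal C_s$,*

$$f(x_T)-f(x^\star)\le(1+\rho)^{-T}\Big[\big(f(x_0)-f(x^\star)\big)_++\frac{\delta^2}{30\mu}\|x_0-x^\star\|^2\Big].$$

*In particular, if $\mu=\frac1{12\beta}$, $\tau=1-\frac1{\sqrt{3\kappa}}$ and $k\ge576\kappa^2s$, then*

$$f(x_T)-f(x^\star)\le\Big(1+\frac1{26\sqrt\kappa}\Big)^{-T}\Big[\big(f(x_0)-f(x^\star)\big)_++\frac{2\alpha}{15}\|x_0-x^\star\|^2\Big].$$

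*Proof.* Take $y=x^\star$. By Lemma 3, (4) holds at every step. We may assume $f(x_T)>f(x^\star)$. Then Lemma 1 gives $E_i\ge E_T>0$ for all $i\le T$, and Lemma 2 gives

$$\mu(f(x_T)-f(x^\star))\le\mathcal L_T\le(1+\rho)^{-T}\mathcal L_0.$$

Here $\mathcal L_0=\mu(f(x_0)-f(x^\star))+\frac{\delta^2}{30}\|x_0-x^\star\|^2$. The second claim is the case $q=\frac1{12\kappa}$, $\delta=2\sqrt q$. ∎

When $\nabla f(x^\star)=0$, as in noiseless recovery, the left side is at least $\frac\alpha2\|x_T-x^\star\|^2$, so the iterates converge as well.

*The dependence on $\tau$ is sharp up to a constant for $\delta\ge q$.* Near the minimizer of the scalar function $\frac\alpha2(x-1)^2$, the recursion is linear. Its characteristic roots satisfy

$$z_1z_2=(1-q)\tau,\qquad(1-z_1)(1-z_2)=q,\qquad(1-z_1)+(1-z_2)\ge\delta.$$

Hence $\max|z_j|\ge1-\min\{\delta+q,\,2q/\delta\}$. The branch $q/\delta$ of (3) corresponds to the linear regime of [4], and the branch $\delta$ to the rippling one.

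*The budget $k$ is sharp up to the factor 4.* Let $f=\frac\alpha2\|x-(\mathbf 1_k,q^{-1}\mathbf 1_s)\|^2$. The point $(\mathbf 1_k,0)$ is a fixed point for every $\tau$. It is worse than $(0,q^{-1}\mathbf 1_s)$ whenever $k<s/q^2$.

Without relaxation, we can still guarantee fast convergence to a fixed point.

**Theorem 2 (Every one-sided model).** *For any one-sided $\mathcal C$, any $x_0\in\mathcal C$ and any constant $\tau\in[0,1)$, the iterates converge to a point $\bar x\in\Pi_{\mathcal C}(\bar x-\mu\nabla f(\bar x))$. Moreover, $\|x_i-\bar x\|^2=O((1+\rho)^{-i})$, with a constant that depends on the run.*

*Proof.* Restricted strong convexity makes $f$ coercive on $\mathcal C$. By Lemma 1, the iterates are bounded and $v_i\to0$, so $G_i\to0$ too. The projection has a closed graph, so every limit point is a fixed point. A fixed point with support $S$ is the unique minimizer of $f$ over the convex set $\{x\in K:\operatorname{supp}(x)\subseteq S\}$. There are therefore finitely many limit points. Since $v_i\to0$, there is exactly one, $\bar x$.

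Take $y=\bar x$ in Lemma 2. The sequence $E_i$ decreases to $0$, so $E_i\ge0$. For large $i$ we have $\operatorname{supp}(\bar x)\subseteq S_{i+1}$, and (4) follows from (2). Thus $\mathcal L_i$ is eventually nonincreasing. It tends to $0$, so it is eventually nonnegative. Lemma 2 now gives $\frac{2q\delta}{75}R_{i+1}\le\mathcal L_i=O((1+\rho)^{-i})$. ∎

The supports $S_i$ need not stabilize, and no nondegeneracy of $\bar x$ is assumed.

### 4.2. Two-sided models

A *momentum rule* selects $\tau_i\in[0,1]$ as an arbitrary deterministic function of the points $x_0,\dots,x_i,u_0,\dots,u_{i-1}$ and of the values and gradients of $f$ at those points. It may also know $\alpha,\beta,k$, the horizon, $x^\star$ and $f(x^\star)$. This covers all fixed schedules, the function and gradient restarts of [5], and restarts triggered by changes of support.

**Theorem 3 (No momentum rule accelerates).** *For every $h>0$ there is a constant $C$ with the following property. Let $\kappa=\beta/\alpha\ge C$, $\mu=h/\beta$, $k\ge C\kappa^2$ and $T\ge1$, and fix a momentum rule. Then there are $n$ and a function $f$, $\alpha$-strongly convex and $\beta$-smooth on all of $\mathbb R^n$, such that:*

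1. *the minimizer $x^\star\ne0$ of $f$ is nonnegative and has at most $C$ nonzero entries;*
2. *Algorithm 1, with two-sided $k$-sparsity and $x_0=0$, satisfies*

$$\|x_i-x^\star\|\ge\Big(1-\frac{C\log\kappa}{\kappa}\Big)^i\|x^\star\|,\qquad 0\le i\le T.$$

*Proof ideas.* With signs allowed, momentum sends a discarded coordinate through zero, and it re-enters on the other side. This evicts another coordinate, which then does the same. We call this process a relay, and we construct one whose amplitude grows geometrically while $\tau_i$ stays near 1.

An adversary starts a relay at a tiny scale. If the rule keeps its momentum high for $O(\log\kappa)$ steps, the relay becomes large enough to cancel the velocity towards $x^\star$ without violating convexity. If the rule lowers its momentum, it gives up a constant fraction of that velocity itself. See Appendix C.

For $h=1/12$ and $k$ a large multiple of $\kappa^2$, Theorems 1 and 3 apply to the same function, step size and budget. Keeping the largest positive entries, in place of the largest magnitudes, cuts the iteration count from order $\kappa/\log\kappa$ or more to order $\sqrt\kappa$.

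Theorem 3 also holds for rank-$k$ thresholding. Apply $f$ to the diagonal of a matrix, and add $\frac\alpha2$ times the squared Frobenius norm of the off-diagonal part. All iterates then stay diagonal.

For signed and block sparsity, the obstruction can be removed by changing variables. Attach a scalar $t_j$ to each block, and define

$$K_j=\{(x_j,t_j):\|x_j\|\le t_j\},\qquad F(x,t)=f(x)+\tfrac\alpha4\big(\|t\|^2-\|x\|^2\big).$$

These second-order cones are acute and have closed-form projections. An iteration on $F$ still costs one gradient of $f$ and one selection of $k$ blocks.

**Corollary 1 (Signed and block sparsity).** *Let $f$ satisfy Definition 1 for two-sided $k$-sparsity, with $k\ge2304\kappa^2s$. Run Algorithm 1 on $F$ over $\mathcal C_k$ from the origin, with $\mu=\frac1{12\beta}$ and $\tau=1-\frac1{\sqrt{6\kappa}}$. Then $x_T$ has at most $k$ nonzero blocks, and for every $x^\star$ with at most $s$ nonzero blocks,*

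$$f(x_T)-f(x^\star)\le\Big(1+\frac1{37\sqrt\kappa}\Big)^{-T}\Big[\big(f(0)-f(x^\star)\big)_++\frac{2\alpha}{15}\|x^\star\|^2\Big].$$

*Proof.* $F$ satisfies Definition 1 with constants $\alpha/2$ and $\beta$. On $K$ we have $F(x,t)\ge f(x)$, with equality when $t_j=\|x_j\|$ for all $j$. Apply Theorem 1 with $q=\frac1{24\kappa}$, $\delta=2\sqrt q$ and the comparator $(x^\star,(\|x^\star_j\|)_j)$, whose squared norm is $2\|x^\star\|^2$. ∎

## 5. Related work

*IHT with relaxed sparsity.* Jain, Tewari and Kar [6] analyze IHT for arbitrary $\kappa$. Liu and Barber [7] find its exact sparsity requirement through relative concavity, and Lemma 3 is their inequality adapted to cones. Axiotis and Sviridenko [8] lower the budget to $O(\kappa s)$ by adaptive regularization. The iteration counts in all three works are linear in $\kappa$. We keep the budget of plain IHT, up to a constant, and lower the iteration count.

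*Accelerated IHT variants.* Algorithm 1 goes back to Kyrillidis and Cevher [3], and [4] is the closest analysis. Blumensath [9] and Wei [10] use extrapolation steps that do not increase the objective, under restricted isometry conditions. Alcantara and Lee [11] extrapolate only while the iterates stay in one subspace, and obtain local rates. Mukhopadhyay and Mukherjee [12] obtain a heavy-ball rate after support identification, for a small isometry constant. Zhou, Yuan and Feng [13] state an improved dependence on $\kappa$ for a stochastic heavy-ball variant on quadratic losses. For low-rank matrices, Li et al. [14] describe the damping regimes locally. We know of no earlier global $\sqrt\kappa$ rate for Algorithm 1.

*Acceleration techniques.* General analyses of inertial methods with a non-convex nonsmooth term typically keep the momentum below $1/2$ [15] or add a monitoring step [16]. Theorem 2 shows that one-sided models need neither. For the convex $\ell_1$ relaxation, Lin and Xiao [17] obtain accelerated rates under restricted eigenvalue conditions by homotopy. We use three standard devices: the three-point inequality of [18], an energy with a position–velocity cross term (see [19]), and a conic version of the splitting into positive and negative parts (see [20]). The new ingredient in the upper bounds is the accounting of support changes in Lemma 1.

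*Lower bounds.* Goujaud, Taylor and Dieuleveut [21] use cycles to show that the heavy-ball method with constant parameters does not accelerate. Theorem 3 concerns Nesterov's recursion, which does accelerate without the constraint, and it allows adaptive momentum. Its proof uses a resisting oracle in the sense of [22].

## 6. Overview and future directions

Momentum accelerates hard thresholding on one-sided models. On two-sided models, no momentum rule does so beyond a logarithmic factor in the worst case, but lifting recovers the accelerated rate. Our results are theoretical, and we have not optimized the constants.

Several cases remain open. Theorem 3 uses a fixed step size and a non-quadratic $f$. It does not cover randomized rules, line searches, or momentum above 1. The upper bounds do not cover low-rank matrices. Positive semidefinite matrices of bounded rank are one-sided in spirit, but their ranges can rotate continuously, and Lemma 1 does not account for that.

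## Appendix A. Proof of Lemma 1

In Appendices A and B we replace $f$ by $\mu f$. The step size is then $1$, and Definition 1 holds with constants $q$ and $\frac1{12}$.

Put $r_i=w_i-x_{i+1}$, so that $\nabla f(u_i)=G_i-r_i$. For $y\in\mathcal C$ we have the identities

$$f(x_{i+1})-f(y)=\langle\nabla f(u_i),x_{i+1}-y\rangle+D_f(x_{i+1},u_i)-D_f(y,u_i),$$

$$2\langle G_i,x_{i+1}-y\rangle=\|u_i-y\|^2-\|x_{i+1}-y\|^2-\|G_i\|^2.$$

Since $D_f(x_{i+1},u_i)\le\frac1{24}\|G_i\|^2$, they give

$$f(x_{i+1})-f(y)+\tfrac12\|x_{i+1}-y\|^2\le\tfrac12\|u_i-y\|^2-\tfrac{11}{24}\|G_i\|^2-D_f(y,u_i)+\langle r_i,y-x_{i+1}\rangle. \tag{5}$$

Let $I_i=S_i\setminus S_{i-1}$, $c_i=\|(G_i)_{I_i}\|$ and $B_i=D_f(x_i,u_i)\ge0$. We need three estimates.

*Energy created by a change of support.* Apply (2) to $w_i$ with $S'=S_i$. Cancelling the common blocks gives $\|p_{S_i\setminus S_{i+1}}\|\le a_{i+1}$. The last part of (2), with $y=x_i$, then yields

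$$\langle r_i,x_i-x_{i+1}\rangle\le a_{i+1}b_{i+1}\le\tfrac34a_{i+1}^2+\tfrac13b_{i+1}^2. \tag{6}$$

*Blocks outside the support.* Outside $S_i$ we have $-G_i=x_{i+1}+\tau_ix_{i-1}$. By acuteness, these two terms have nonnegative inner product in each block. Since $I_i\subseteq S_i$,

$$\|G_i\|^2\ge a_{i+1}^2+\tau_i^2b_i^2+c_i^2. \tag{7}$$

*Entering blocks.* Let $j\in I_i$, which forces $i\ge1$. Let $e\in K_j$ be the unit vector along $(x_i)_j$. Then $\|(x_i)_j\|=\langle(w_{i-1})_j,e\rangle$. Also $(u_{i-1})_j=-\tau_{i-1}(x_{i-2})_j$ lies in $-K_j$. By acuteness,

$$\|(x_i)_j\|\le-\langle\nabla_jf(u_{i-1}),e\rangle.$$

If $j\in S_{i+1}$, then $\langle(r_i)_j,e\rangle\le0$, so $-\langle\nabla_jf(u_i),e\rangle\le\|(G_i)_j\|$. If $j\notin S_{i+1}$, then $(G_i)_j=(1+\tau_i)(x_i)_j$. In both cases,

$$\|(x_i)_j\|\le\|(G_i)_j\|+\|\nabla_jf(u_i)-\nabla_jf(u_{i-1})\|.$$

The points $u_{i-1},x_i,u_i$ are supported in $S_{i-2}\cup S_{i-1}\cup S_i$. On that subspace $f$ is convex and $\frac1{12}$-smooth. The standard inequalities for such functions [1, Theorem 2.1.5] give

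$$\|\nabla_{I_i}f(u_i)-\nabla_{I_i}f(x_i)\|^2\le\tfrac16B_i,\qquad\|\nabla_{I_i}f(x_i)-\nabla_{I_i}f(u_{i-1})\|\le\tfrac1{12}\|G_{i-1}\|.$$

By the triangle inequality, $a_i\le c_i+\sqrt{B_i/6}+\frac1{12}\|G_{i-1}\|$. This holds trivially if $I_i$ is empty. Since $\frac{12}5+\frac16+\frac16\le3$, Cauchy–Schwarz yields

$$\tfrac13a_i^2\le\tfrac5{12}c_i^2+B_i+\tfrac1{24}\|G_{i-1}\|^2. \tag{8}$$

*Conclusion.* Take $y=x_i$ in (5), and use (6), (7) and (8) in that order:

$$\begin{aligned}
H_{i+1}&\le f(x_i)+\tfrac{\tau_i^2}2\|v_i\|^2-\tfrac5{12}\|G_i\|^2+\tfrac5{12}a_{i+1}^2-B_i\\
&\le f(x_i)+\tfrac{\tau_i^2}2\|v_i\|^2-\tfrac5{12}\tau_i^2b_i^2-\tfrac5{12}c_i^2-B_i\\
&\le f(x_i)+\tfrac{\tau_i^2}2\|v_i\|^2-\tfrac{\tau_i^2}3b_i^2-\tfrac13a_i^2+\tfrac1{24}\|G_{i-1}\|^2\\
&=H_i-(1-\tau_i^2)\big(\tfrac12\|v_i\|^2-\tfrac13b_i^2\big).
\end{aligned}$$

Both claims now follow from $a_i^2+b_i^2\le\|v_i\|^2$. ∎

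## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Write $\tau=1-\delta$ and

$$N_i:=R_i-\tau R_{i-1}=\delta R_i+\tau\langle v_i,x_i-y\rangle-\tfrac\tau2\|v_i\|^2.$$

Young's inequality gives $-\frac\tau{2\delta}\|v_i\|^2\le N_i\le\frac32\delta R_i+\frac1\delta\|v_i\|^2$. Hence

$$E_i-\tfrac1{10}\|v_i\|^2\le\mathcal L_i\le E_i+\|v_i\|^2+\tfrac{\delta^2}{10}R_i. \tag{9}$$

The left inequality and Lemma 1 prove the first claim.

For the second claim, observe that

$$\tfrac12\|u_i-y\|^2=(1+\tau)R_i-\tau R_{i-1}+\tfrac{\tau(1+\tau)}2\|v_i\|^2.$$

Also $x_{i+1}-y=(u_i-y)-G_i$ and $q\le\frac1{12}$. By restricted strong convexity and Cauchy–Schwarz,

$$D_f(y,u_i)+\tfrac5{12}\|G_i\|^2\ge\frac{\|x_{i+1}-y\|^2}{2/q+12/5}\ge\tfrac9{10}qR_{i+1}.$$

Insert these two facts and (4) into (5):

$$\begin{aligned}
N_{i+1}-N_i&\le\|v_i\|^2-\big(f(x_{i+1})-f(y)+\tfrac1{24}\|G_i\|^2\big)-\tfrac25qR_{i+1}\\
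&\le\|v_i\|^2+\tfrac12\|v_{i+1}\|^2-E_{i+1}-\tfrac25qR_{i+1}.
\end{aligned}$$

Lemma 1 gives $E_{i+1}-E_i\le-\frac\delta6\|v_i\|^2$. In $\mathcal L_{i+1}-\mathcal L_i$, the terms in $\|v_i\|^2$ then cancel, because $\frac\delta{15}\cdot\frac52=\frac\delta6$. We obtain

$$\mathcal L_i-\mathcal L_{i+1}\ge\tfrac\delta{15}\big(E_{i+1}+\|v_{i+1}\|^2+\tfrac25qR_{i+1}\big).$$

All three terms on the right are nonnegative, so the right side is at least $\frac{2q\delta}{75}R_{i+1}$. By (9) and (3), it is also at least $\rho\mathcal L_{i+1}$. ∎

**Proof of Lemma 3.** Let $S=\operatorname{supp}(x)$ and $J=\operatorname{supp}(x^\star)\setminus S$. By (2), the left side is at most $\langle p_J,x_J^\star\rangle$, so we may assume $p_J\ne0$. Then $|S|=k$, and $\lambda:=\min_{j\in S}\|x_j\|$ is at least $\|p_j\|$ for each $j\in J$. Therefore $\langle p_J,x^\star_J\rangle\le\lambda\sqrt{|J|}\,\|x^\star_J\|$.

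At least $k-s+|J|$ blocks of $S$ lie outside $\operatorname{supp}(x^\star)$. Hence

$$\|x^\star-x\|^2\ge\|x^\star_J\|^2+(k-s+|J|)\lambda^2\ge2\lambda\sqrt{k-s+|J|}\,\|x^\star_J\|.$$

The claim follows since $|J|\le s$ implies $|J|/(k-s+|J|)\le s/k$. ∎

## Appendix C. Proof of Theorem 3

Again replace $f$ by $\mu f$. Put $q=h/\kappa$ and $\chi=\frac12\min\{h,1\}$. It suffices to construct a $q$-strongly convex, $2\chi$-smooth function for step size $1$.

### C.1. The relay

**Lemma 4.** *There are an integer $P\ge3$, numbers $\nu\in(0,\chi/2]$, $\gamma>1$, $\epsilon\in(0,\frac14]$, $C_0$, and $(P-1)$-sparse vectors $Y_{-1},Y_0\in\mathbb R^P$, all depending only on $\chi$, with the following property.*

*Start from $y_{-1}=Y_{-1}$, $y_0=Y_0$. Let $\tilde y_t=y_t+\tau_t(y_t-y_{t-1})$ with $\tau_t\in[0,1]$. Obtain $y_{t+1}$ from $(1-\nu)\tilde y_t$ by zeroing its entry of smallest magnitude.*

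*If $\sum_{l=0}^{t-1}(1-\tau_l)\le\epsilon$, then the first $t$ steps involve no ties, and $y_t$ has exactly one zero entry $j$. Writing $(y_{t-1})_j=-\sigma\xi$ with $\sigma=\pm1$ and $\xi>0$, we have:*

*(a) $\frac12\gamma^t\le\xi\le2\gamma^t$ and $\|y_{t-1}\|+\|y_t\|\le C_0\xi$.*

*(b) For all $\tau_t\in[0,1]$ and $j'\ne j$, $(1-\nu)|(\tilde y_t)_{j'}|\ge(1-\chi/8)\xi$.*

*(c) $\sigma(y_l)_j\le\xi/8$ for $-1\le l\le t$, and $\sigma(\tilde y_l)_j\le\xi/8$ for $0\le l<t$.*

*Proof.* For a large integer $L$, set $\omega=\pi/L^3$, $P=L^3-L^2$ and $\nu=\sin^2\omega$. The sequence

$$\phi_m=\cos^{m+1}\!\omega\;\frac{\sin m\omega}{\sin\omega}$$

solves $\phi_{m+1}=(1-\nu)(2\phi_m-\phi_{m-1})$ with $\phi_{-1}=-1$ and $\phi_0=0$. It satisfies $0<\phi_m\le L^3$ for $1\le m\le P$. Define $\gamma=\phi_{P-1}^{1/P}$ and $\psi_m=\gamma^{-m}\phi_m$.

As $L\to\infty$, we have $\phi_{P-1}\sim L^2$, and

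$$\psi_1=1-O\Big(\frac{\log L}{L^3}\Big),\qquad\psi_P=\frac{\phi_P}{\phi_{P-1}}=\frac1{1+\tan\omega\cot(\pi/L)}=1-\frac{1+o(1)}{L^2}.$$

Fix $L$ so large that $\nu\le\chi/2$, $\gamma>1$, and

$$\psi_P<\psi_1,\qquad(1-\nu)\psi_P>1-\frac\chi8,\qquad\frac{L^3}{(1-\nu)\phi_{P-1}^2}<\frac18. \tag{10}$$

Since $\log\psi_m$ is concave in $m$, we get $\psi_P<\psi_m$ for all $1\le m<P$.

*The orbit for $\tau\equiv1$.* For $j\in\{0,\dots,P-1\}$ and $t\in\mathbb Z$, write $t=j+cP+m$ with $0\le m<P$. Call $m$ the age of coordinate $j$, and call the $P$ times that share a value of $c$ a swing. Set

$$(Y_t)_j=(-1)^c\gamma^{t-m}\phi_m=(-1)^c\gamma^t\psi_m.$$

At age $0$, the previous value is $(-1)^c\gamma^t\phi_{-1}$, by the definition of $\gamma$. So at every age, entry $j$ of $(1-\nu)(2Y_t-Y_{t-1})$ equals $(-1)^c\gamma^{t+1}\psi_{m+1}$. The unique smallest entry belongs to the coordinate of age $P-1$. Hence $(Y_t)$ is an orbit.

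*Perturbing the momentum.* Put $\tau_l=1$ and $y_l=Y_l$ for $l<0$. For now, always zero the coordinate of age $P-1$. In a swing that begins at time $t_0$, the successive entries before thresholding are

$$-(y_{t_0-1})_j\,\Phi_m(\tau_{t_0},\dots,\tau_{t_0+m-1}),\qquad1\le m\le P,$$

where $\Phi_m$ is a polynomial with $\Phi_m(1,\dots,1)=\phi_m>0$. Near $(1,\dots,1)$, we have $|\log(\Phi_m/\phi_m)|\le\Lambda\sum(1-\tau_l)$. The sum runs over the arguments of $\Phi_m$, and $\Lambda$ depends only on $L$.

Different swings of one coordinate use disjoint sets of momenta, and their relative errors multiply. So every entry, before or after thresholding, equals its value for $\tau\equiv1$ times a factor in $[e^{-\Lambda\epsilon},e^{\Lambda\epsilon}]$. For small $\epsilon$, the oldest coordinate is therefore still the unique smallest, and (a) holds.

For (b), $(\tilde y_t)_{j'}$ is a convex combination of its values at $\tau_t=0$ and $\tau_t=1$. These have the same sign and magnitude at least $e^{-\Lambda\epsilon}\gamma^t\psi_P$. Since $\xi\le e^{\Lambda\epsilon}\gamma^t$, (b) follows from (10) for small $\epsilon$.

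For (c), the entries in question have sign $-\sigma$ or vanish when $l\ge t-P$. Earlier times belong to swings that began no later than $t-2P$. There the magnitudes are at most $e^{\Lambda\epsilon}\gamma^{t-2P}L^3/(1-\nu)$. As $\gamma^{2P}=\phi_{P-1}^2$, (c) follows from (10) for small $\epsilon$. ∎

From now on, constants in $O(\cdot)$ depend only on $h$, and $\kappa$ is large in terms of $h$.

### C.2. The adversary

Write $k=s+(P-1)g$ with $1\le s\le P-1$. Take one group of $s$ coordinates, numbered $0$, and $PT$ further groups of $g$ coordinates each. Let $e_j$ be the normalized indicator vector of group $j$, and put $x^\star=e_0$. Let $f_0$ be the separable quadratic with minimum value $0$ at $x^\star$, curvature $2q$ on group $0$, and curvature $\nu$ elsewhere.

For a point $x$, define $d=1-\langle x,e_0\rangle$ and $y=(\langle x,e_j\rangle)_{j\ge1}$. All points of the run lie in the span of the $e_j$. Denote the coordinates of $x_i$ by $(d_i,y_i)$ and those of $u_i$ by $(\tilde d_i,\tilde y_i)$. With $V_i=d_{i-1}-d_i$, we have $\tilde d_i=d_i-\tau_iV_i$, $d_0=1$ and $V_0=0$.

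We check in C.3 that thresholding always keeps group $0$. It therefore acts on $y$ by keeping the $P-1$ entries of largest magnitude. A gradient step on $f_0$ maps $(\tilde d,\tilde y)$ to $((1-2q)\tilde d,(1-\nu)\tilde y)$.

At each $x_i$, the adversary reports the value and gradient of $f_0$. After seeing $\tau_i$, it may create one extra term. At $u_i$, it reports the value and gradient of $f_0$ plus that term. It has three phases and starts in the first.

**Quiet phase.** Here $y_{i-1}$ and $y_i$ are supported in a common set of at most $P-1$ groups, and no term is created. Thus $y_{i+1}=(1-\nu)\tilde y_i$. Define

$$Q_i^2=\nu\|y_i\|^2+(1-\nu)\|y_i-y_{i-1}\|^2.$$

Expanding the squares gives

$$Q_{i+1}^2=(1-\nu)\big(\nu\|y_i\|^2+(1-\nu)\tau_i^2\|y_i-y_{i-1}\|^2\big)\le(1-\nu)Q_i^2. \tag{11}$$

As soon as $i\ge1$, $\tau_i\ge\frac12$ and $Q_i\le q^3d_i$, step $i$ becomes the first step of a seeding phase instead.

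**Seeding phase.** Let $A=q^3d_i$, and choose $P$ groups not used before. In three consecutive steps, the adversary sets the next $y$ to $0$, then $AY_{-1}$, then $AY_0$, on those groups. At each such step $l$, it creates the *bump*

$$x\mapsto\langle c,x-u_l\rangle\Big(1-\frac{\|x-u_l\|^2}{(qd_l)^2}\Big)_+^3.$$

Its gradient at $u_l$ is $c$. We take $c\in\operatorname{span}\{e_j:j\ge1\}$ with coordinates $(1-\nu)\tilde y_l$ minus the target.

If the momentum is below $\frac12$ at the second or third step, the adversary creates nothing and treats that step as quiet. This is allowed, because one of the last two $y$-vectors is zero. Otherwise a relay begins at time $i_0=i+3$.

**Relay phase.** At step $i\ge i_0$, let $j,\sigma,\xi$ be given by Lemma 4 at time $i-i_0$, with all magnitudes scaled by $A$. If $\sum_{l=i_0}^i(1-\tau_l)\le\epsilon$ and $\xi<d_i$, no term is created and the relay continues.

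Otherwise the adversary creates the *wall* $\frac\chi2\operatorname{dist}^2(x,W_i)$, where

$$W_i=\big\{x:\ \sigma\langle x,e_j\rangle+\theta(\tilde d_i-d)\le\xi/2\big\},\qquad\theta\in[0,\tfrac14].$$

Since $(\tilde y_i)_j=\sigma\tau_i\xi$, the gradient of the wall at $u_i$ is

$$\frac{\chi(\tau_i-\frac12)_+\,\xi}{1+\theta^2}\,(\sigma e_j+\theta e_0).$$

After the gradient step, entry $j$ of $y$ has magnitude

$$\Big[(1-\nu)\tau_i-\frac{\chi(\tau_i-\frac12)_+}{1+\theta^2}\Big]\xi\le\Big(1-\frac\chi4\Big)\xi.$$

By Lemma 4(b), group $j$ fails to re-enter. So $y_{i+1}$ and $y_i$ have the same support, and a quiet phase follows. Group $j$ is zero from then on.

It remains to choose $\theta$. If the sum above exceeds $\epsilon$, take $\theta=0$. Otherwise $\xi\ge d_i$ and $\tau_i\ge\frac34$. We call this step a *brake*, and choose $\theta$ so that

$$\chi\big(\tau_i-\tfrac12\big)\,\xi\,\frac\theta{1+\theta^2}=(1-2q)\tau_iV_i.$$

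The left side vanishes at $\theta=0$ and is at least $\chi d_i/17$ at $\theta=\frac14$. So a solution exists if $0\le V_i\le\chi d_i/17$. A brake gives $d_{i+1}=(1-2q)d_i$.

In every phase, therefore,

$$V_{i+1}=2qd_i+(1-2q)\hat\tau_iV_i, \tag{12}$$

where $\hat\tau_i=0$ at a brake and $\hat\tau_i=\tau_i$ otherwise.

### C.3. Progress is slow

Let $\lambda_i=V_i/d_{i-1}$, so that $d_i=(1-\lambda_i)d_{i-1}$ and $\lambda_0=0$. We show by induction that $0\le\lambda_i\le\bar\lambda$, for a number $\bar\lambda=O(\log\kappa/\kappa)$ defined below. Assume this up to time $i$. For large $\kappa$ we have $\bar\lambda\le\min\{\nu/4,\chi/18\}$, so all brakes up to step $i$ are well defined.

The three phases behave as follows.

- In a quiet step, (11) shows that $Q/d$ is multiplied by at most $1-\nu/4$.
- During seeding, the vectors $y$, $\tilde y$ and $c$ are all $O(q^3d)$.
- A relay starts with $\xi=A<d$, and it continues only while $\xi<d$. By Lemma 4(a), $\xi$ and all $y$-vectors are $O(d)$ during a relay, including its last step. The relay lasts $O(\log\kappa)$ steps.

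Hence $Q=O(d)$ at all times. After $O(\log\kappa)$ quiet steps, we have $Q\le q^3d$.

It follows that there is an integer $J=O(\log\kappa)$, independent of $\bar\lambda$, such that any $J$ consecutive steps with $\sum(1-\tau_l)\le\epsilon$ contain a brake. Indeed, all momenta in such a window are at least $\frac34$. Any seeding or relay in progress ends within $O(\log\kappa)$ steps, and so does the next quiet phase. The next seeding is then completed. The relay that follows lies inside the window, so it can end only with a brake.

Consequently, the product of the $\hat\tau_l$ over any $J$ consecutive steps is at most $e^{-\epsilon}$. Define

$$\bar\lambda=\frac{2qJe^{\epsilon/2}}{1-e^{-\epsilon/2}}.$$

Since $\bar\lambda J\to0$ as $\kappa\to\infty$, we may assume $(1-\bar\lambda)^{-J}\le e^{\epsilon/2}$. By (12), $0\le\lambda_{i+1}\le2q+\hat\tau_i\lambda_i/(1-\bar\lambda)$. Unrolling this recursion gives

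$$\lambda_{i+1}\le2q\sum_{l\ge0}(1-\bar\lambda)^{-l}e^{-\epsilon\lfloor l/J\rfloor}\le\bar\lambda.$$

This closes the induction and proves

$$\|x_i-x^\star\|\ge d_i\ge(1-\bar\lambda)^i\|x^\star\|.$$

Finally, the entries of $w_i$ in group $0$ equal $(1-d_{i+1})/\sqrt s\ge2q/\sqrt P$. All other entries are $O(1/\sqrt g)$. So group $0$ is always kept when $k\ge C\kappa^2$ with $C$ large.

### C.4. All answers come from one function

Let $W$ be the intersection of the half-spaces $W_i$, or $\mathbb R^n$ if there are none. Define

$$f=f_0+\tfrac\chi2\operatorname{dist}^2(\cdot,W)+\text{the sum of all bumps}.$$

We call the points $x_l$ and $u_l$ queries.

*Walls.* Consider $W_i$, with data $j,\sigma,\xi,\theta$. Since $\theta\tilde d_i\le\xi/4$, it contains every point with $d\ge0$ and $\sigma\langle x,e_j\rangle\le\xi/4$. The point $x^\star$ satisfies these inequalities, and so does every query other than $u_i$:

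- Group $j$ is zero before it is seeded and after step $i$.
- At the third seeding step, $\tilde y=(1+\tau)AY_{-1}$, so Lemma 4(c) gives the bound $\xi/4$.
- Lemma 4(c) covers the remaining queries directly.

Different walls use different groups. Projecting $u_i$ onto $W_i$ changes only group $j$ and $d$, and does not decrease $d$. That projection therefore lies in every other half-space, and it is also the projection onto $W$. So $\frac\chi2\operatorname{dist}^2(\cdot,W)$ has the reported value and gradient at each wall query. Both vanish at all other queries and at $x^\star$.

*Bumps.* The bump of step $i$ vanishes, with its first two derivatives, outside the open ball of radius $qd_i$ around $u_i$. At such a step, $\tau_i\ge\frac12$ and $V_i\ge2qd_i$ by (12). Hence

$$d_i-\tilde d_i\ge qd_i,\qquad\tilde d_i-d_{i+1}=2q\tilde d_i\ge qd_i.$$

The ball thus lies in the slab $d_{i+1}<d<d_i$. These slabs are disjoint, and they contain neither $x^\star$ nor any $x_l$.

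A query $u_l$ with $l>i$ has $\tilde d_l\le d_{i+1}$. A query $u_l$ with $l<i$ has $\tilde d_l>d_{l+1}\ge d_i$, unless step $l$ is a brake. In that case $\|\tilde y_l\|\ge\frac34d_l\ge\frac34d_i$, whereas $\|y\|=O(qd_i)$ on the ball. So each bump affects only its own query.

*Curvature.* The Hessian of a bump has norm $O(\|c\|/(qd_i))=O(q^2)$, which is at most $q$ for large $\kappa$. The balls are disjoint, so the same bound holds for the sum of the bumps. The function $\frac\chi2\operatorname{dist}^2(\cdot,W)$ is convex and $\chi$-smooth, since $W$ is closed, convex and nonempty. For $2q\le\nu$, the function $f$ is therefore $q$-strongly convex and smooth with constant $\nu+\chi+q\le2\chi$.

Its gradient vanishes at $x^\star$, and it reproduces every answer given to the rule. The run constructed above is thus the run of Algorithm 1 on $f$. ∎
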